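\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\slope}{\operatorname{sl}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Twyn}{T_{\mathsf{Wyn}}}
\newcommand{\QIC}{\mathit{QIC}}
\newcommand{\Mreg}{\mathfrak{M}}
\newcommand{\Qreg}{\mathfrak{Q}}
\newcommand{\Sreg}{\mathfrak{S}}

\title{Modular Tension and Sharp Discrepancy Bounds\\ for Quantum Information Complexity}
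\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prabhakaran and Prabhakaran showed that, for independent inputs, predicting a boolean function of discrepancy $\Delta$ with advantage $\eps$ requires Wyner tension, and hence classical information cost, at least $\frac{\eps}{2(1-\eps)}\log\frac\eps\Delta-4$. We extend their argument to entanglement-assisted quantum protocols, with any finite number of rounds and any input distribution, through a protocol-free region that we call modular tension.

We prove two bounds. First, if a protocol gives both parties the prediction, has quantum information cost $I$ and forgets $F$ bits, then $I+6\sqrt{F\log(\eps/\Delta)}\ge 2\eps\log\frac{\eps}{60\Delta}$ for $\eps\ge\Delta$. The protocol-free form of this inequality implies the earlier theorem. Second, we bound the trade-off between the costs in the two directions. For fixed $\eps$ and $\Delta\to0$, the total cost is at least $(2-o(1))(1-\sqrt{1-4\eps^2})\log\frac1\Delta$. In this limit the inner product function attains the entire trade-off curve.
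\end{abstract}

\section{Introduction}

Information complexity asks how much two parties must learn about each other's inputs in order to compute a function. It is hard to bound from below because a protocol may spread a small amount of information over very many rounds. Prabhakaran and Prabhakaran \cite{PP14b} dealt with this in two steps. They bounded information complexity by \emph{tension}, which depends only on the joint distribution of the inputs $X,Y$ and the output $Z$. They then bounded tension by discrepancy: if $X,Y$ are independent, $f$ has discrepancy at most $\Delta$, and $\Pr[Z=f(X,Y)]\ge\frac12+\eps$, then
\begin{equation}\label{eq:old}
\Twyn(XZ;YZ)\ \ge\ \frac{\eps}{2(1-\eps)}\log\frac\eps\Delta-4 .
\end{equation}
They also proposed studying the two-dimensional region formed by the costs in the two directions.

In this work we carry out both steps for quantum protocols with shared entanglement, under arbitrary input distributions. The cost measure is Touchette's quantum information cost \cite{Tou15}, which characterizes amortized quantum communication. A quantum protocol has no transcript, and a party who sends a message may \emph{forget} what it knew. We show that a bound linear in $\eps$ survives as long as little is forgotten. With no restriction on forgetting, we find, to first order, the best bound on the two-dimensional region that discrepancy can give.

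\paragraph{What is Modular Tension?}
In the classical argument, the transcript is replaced by any random variable $Q$ that makes the two views independent. Here we start from the final state of the two parties and deform it analytically in two complex parameters. At one end of the deformation the state must be obtainable by a single message from Bob to Alice, and at another end by a single message from Alice to Bob. The first two coordinates of modular tension are the initial rates at which the state loses norm along these two deformations. The third measures how far these rates exceed the information that is visible in the final state. For independent inputs, every classical $Q$ gives such a deformation, with third coordinate zero.

\subsection{Overview of Results and Techniques}

There are three parts.
\begin{enumerate}
\item Let $r_1,r_2$ be the information costs of a quantum protocol in the two directions, and let $r_3$ be the information it forgets. If both parties output the same bit, then $(r_1,r_2,r_3)$ lies in the modular tension region (Theorem~\ref{thm:protocol}).
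\item We bound this region in terms of discrepancy, in two ways (Theorems~\ref{thm:linear} and~\ref{thm:tradeoff}).
\item We give protocols for inner product that match the second bound to first order (Theorem~\ref{thm:ip}).
\end{enumerate}
The lower bounds do not depend on the number of rounds, the amount of entanglement or the size of the inputs, all of which are assumed finite.

\subsubsection*{Modular Tension and Quantum Information Complexity}
We attach to each message an operator made of complex powers of the parties' reduced states. At exponent zero it delivers the message, and its derivative there gives the information cost of the message. On the opposite edge of a strip it has the form of a message sent in the \emph{reverse} direction. Reversing all of Alice's messages, or all of Bob's, thus collapses the protocol to a single message. All the operators are contractions and their derivatives add, so nothing is lost from round to round.

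\subsubsection*{Discrepancy vs.\ Modular Tension}
Suppose $f$ has discrepancy at most $\Delta$, the output has advantage $\eps\ge\Delta$, and $\Lambda=\log\frac1\Delta$. Our first bound is
\[
r_1+r_2+6\sqrt{r_3\log\tfrac\eps\Delta}\ \ge\ 2\eps\log\tfrac{\eps}{60\Delta}.
\]
The case $r_3=0$ implies \eqref{eq:old}, with a leading constant that is larger by a factor between $2$ and $4$ (Corollary~\ref{cor:wyner}). The bound remains linear in $\eps$ until $r_3$ reaches order $\eps^2\log\frac\eps\Delta$. For inner product, this much forgetting does bring the whole cost down to that order.

Our second bound has no assumption on $r_3$. For fixed $\eps$ and $\Delta\to0$, every limit of pairs $(r_1,r_2)/2\Lambda$ lies in
\begin{equation}\label{eq:region}
\Sreg_\eps=\Big\{(a,b)\in\R_+^2:\ a+b\ge1\ \text{ or }\ |a-b|+2\sqrt{\min(a,b)\,(1-\max(a,b))}\ge2\eps\Big\}.
\end{equation}
For inner product every point of $\Sreg_\eps$ is such a limit. The boundary of $\Sreg_\eps$ meets the axes at $2\eps$. It meets the diagonal where $a+b=1-\sqrt{1-4\eps^2}\approx2\eps^2$. So quantum protocols can save a factor of order $\eps$, but they need both directions to do so. For inner product on $n$ uniform bits per party, we obtain that the quantum information complexity is
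\[
\big(1-\sqrt{1-4\eps^2}\big)\big(n\pm O(\log(n/\eps))\big)\qquad\text{for all }0<\eps\le\tfrac12 .
\]

Both proofs start from one observation. The overlap between a Bob-to-Alice state and an Alice-to-Bob state is an inner product of a vector depending on $x$ with a vector depending on $y$. By Grothendieck's inequality it has correlation $O(\Delta)$ with $f$. For the second bound, we use a Fourier transform of the deformation to define a version of the final state that is ``truncated at cost $\tau$'', and we compare three such truncations.

The constants in the first bound are not claimed to be optimal. We leave open the exact trade-off among all three coordinates.

\subsection{Related Work}

Tension was introduced in \cite{PP14a}, building on Wyner's common information \cite{Wyn75}. Braverman and Weinstein \cite{BW12} first bounded classical information complexity by discrepancy, and Kerenidis et al.\ \cite{KLLRX12} extended this to the relaxed partition bound. These results allow correlated inputs and lose a factor quadratic in the advantage. A linear loss for external information was obtained in \cite{PP16}, which also introduced the factorizing ``pseudotranscripts'' of our Proposition~\ref{prop:classical}. Recently Sherstov \cite[Appendix C]{She26} gave a spectral bound, and Cai and Zhu \cite{CZ26} showed that the classical information complexity of inner product under uniform inputs is $2\eps n\pm O(1)$.

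The closest quantum result is due to Braverman, Garg, Ko, Mao and Touchette \cite{BGKMT15}. They bounded \emph{prior-free} quantum information complexity, at a sufficiently small constant error, by a constant multiple of the generalized discrepancy bound. Their proof passes through amortized compression and a strong direct product theorem, and they asked whether a direct proof exists. Ours is direct, holds for each fixed distribution and every error below $\frac12$, and has the optimal leading constant. Lauri\`ere and Touchette \cite{LT17} split quantum information cost into learned and forgotten information. They also showed that inner product has cost exactly $n$ at zero error. Yao and Zhou \cite{YZ26} recently gave direct information-theoretic proofs of tight quantum bounds for AND and disjointness.

Several of our tools come from elsewhere. The operator attached to a message is a complex-power version of the contraction behind the proof of weak monotonicity by Lin, Kim and Hsieh \cite{LKH23}. Differentiating an interpolation inequality at the edge of a strip is a method from the theory of recovery maps \cite{Wil15,JRSWW18}. The use of Grothendieck's inequality against entangled protocols is due to Linial and Shraibman \cite{LS09}, and Nayak and Salzman \cite{NS02} proved bounds that count only one direction of communication. Our upper bound is an unbalanced version of the inner product protocol of Kerenidis, Lauri\`ere, Le Gall and Rennela \cite{KLLR16}.

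\section{Preliminaries}

\paragraph{Notation.}
The inputs $(X,Y)$ have distribution $\mu$ on a finite set, and every value of $X$ and of $Y$ has positive probability. We write $\log$ for the binary logarithm and $h_2$ for the binary entropy. Hilbert spaces are finite-dimensional, and inner products are conjugate-linear in the first argument. For $\xi\in A\otimes B$, the marginals of $\ket\xi\bra\xi$ are $\xi^A$ and $\xi^B$. Powers and logarithms of a positive semidefinite operator are taken on its support. Thus $\rho^0$ is the support projection, and the scalar $0^\zeta$ is $0$ for all $\zeta\in\C$.

An \emph{exponential sum} on $\C^d$ is a finite sum $F(z)=\sum_\lambda e^{\lambda\cdot z}F_\lambda$, where $\lambda\in\R^d$ and the coefficients are scalars, vectors or operators. It is bounded wherever $\re z$ is bounded. Hadamard's three-lines theorem, applied along complex lines, gives the following.

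\begin{fact}\label{fact:lines}
For an exponential sum $F$, the function $c\mapsto\sup_{\re z=c}\|F(z)\|$ is log-convex on $\R^d$.
\end{fact}

\paragraph{Quantum Protocols.}
Alice and Bob start with a shared unit vector $\phi\in A_0\otimes B_0$ that does not depend on the inputs. A protocol is a fixed finite sequence of steps. In each step, one party either applies to its registers an isometry that depends on its input, or transfers a register to the other party. At the end each party measures an output qubit in the standard basis. The protocol \emph{outputs $Z$} if the two outcomes agree with probability one and their common value is jointly distributed with $(X,Y)$ as $Z$ is. The inputs are thus read-only, which is no loss of generality for information cost \cite[Proposition 9]{LT17}.

\paragraph{Information Complexity.}
Suppose Alice transfers $C$ and keeps $A$, while Bob holds $B$. Then Bob \emph{learns} $I(X;C|BY)$ and Alice \emph{forgets} $I(Y;C|AX)$. The cost of the message is
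\begin{equation}\label{eq:cost}
I(X;C|BY)+I(Y;C|AX)=H(C|BY)+H(C|AX).
\end{equation}
The equality holds because $ABC$ is pure given $XY$, so that $H(C|BXY)+H(C|AXY)=0$. Bob's messages are treated symmetrically.

Let $\QIC^{(12)}$ and $\QIC^{(21)}$ be the total costs of Alice's and of Bob's messages, and let $F$ be the total amount forgotten by the two parties. The sum $\QIC=\QIC^{(12)}+\QIC^{(21)}$ is the quantum information cost as normalized in \cite{LT17}; it is twice that of \cite{Tou15}. The quantity $I(X;B|Y)$, where $B$ is all that Bob holds, starts at zero and changes exactly by what he learns or forgets. The same is true for Alice. So the final registers $A,B$ satisfy
\begin{equation}\label{eq:flow}
I(X;B|Y)+I(Y;A|X)=\QIC-2F,
\end{equation}
as observed in \cite{LT17}. We define $\Qreg(Z:X;Y)$ as the upward closure of the set of triples $(\QIC^{(12)},\QIC^{(21)},F)$ of protocols that output $Z$.

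\paragraph{Discrepancy.}
For boolean $f$, let $\mathrm{Disc}_\mu(f)$ be the maximum over rectangles $R$ of $|\sum_{(x,y)\in R}\mu(x,y)(-1)^{f(x,y)}|$.

\begin{fact}\label{fact:groth}
If $a_x,b_y$ lie in the unit ball of a complex Hilbert space, then
\[
\Big|\sum_{x,y}\mu(x,y)(-1)^{f(x,y)}\ip{a_x}{b_y}\Big|\le8\,\mathrm{Disc}_\mu(f).
\]
\end{fact}
Indeed, for signs $a_x,b_y=\pm1$ the sum splits into four rectangles. By Grothendieck's inequality, real vectors in the unit ball increase the maximum by a factor of at most $K_G<2$ \cite{Kri79}. For complex vectors, multiply the $b_y$ by a common phase and take real parts.

\subsection{Modular Tension}

Recall that $\Twyn(U;V)$ is the infimum of $I(U;Q|V)+I(V;Q|U)$ over finite random variables $Q$ with $I(U;V|Q)=0$. To define modular tension we need operators that behave like a single message.

\begin{definition}
A family of operators $T_{xy}=\sum_kA_k(x)\otimes B_k(y)$ has \emph{type $(21)$} if, for all $x,y$,
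\[
\sum_kA_k(x)A_k(x)^*\le I\quad\text{and}\quad\sum_kB_k(y)^*B_k(y)\le I .
\]
It has \emph{type $(12)$} if $\sum_kA_k(x)^*A_k(x)\le I$ and $\sum_kB_k(y)B_k(y)^*\le I$. The sums are finite, and the first tensor factor is Alice's.
\end{definition}

\begin{lemma}\label{lem:type}
The following hold, as do their mirror images with the parties exchanged.
\begin{enumerate}
\item[(a)] Local contractions have both types. Compositions of type $(21)$ families have type $(21)$, and so do adjoints of type $(12)$ families.
\item[(b)] If $T$ has type $(21)$, then $\|T_{xy}\|\le1$ and $(T_{xy}\xi)^B\le\sum_kB_k(y)\,\xi^B B_k(y)^*$ for every $\xi$.
\item[(c)] If $T$ has type $(21)$ and maps $A_0\otimes B_0$ to itself, and $\phi$ is a unit vector, then $\ip\phi{T_{xy}\phi}=\ip{a_x}{b_y}$ for some vectors $a_x,b_y$ of norm at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition by indexing a composition by pairs. For (b), observe that $T_{xy}$ is the contraction $\sum_k\ket k\otimes B_k(y)$ applied by Bob, followed by the contraction $\sum_kA_k(x)\otimes\bra k$ applied by Alice. After the first map, with $\ket k$ counted as Alice's, Bob's marginal is $\sum_kB_k\xi^BB_k^*$. A contraction on Alice's side can only decrease it. For (c), take $a_x=\bigoplus_k(A_k(x)^*\otimes I)\phi$ and $b_y=\bigoplus_k(I\otimes B_k(y))\phi$.
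\end{proof}

\begin{definition}\label{def:interp}
Let $Z$ be a bit jointly distributed with $(X,Y)$. An \emph{interpolant} consists of a unit vector $\phi\in A_0\otimes B_0$, a self-adjoint unitary $S$ on a space $B$, and exponential sums $\psi_{xy}:\C^2\to A\otimes B$, one for each $(x,y)$ in the support of $\mu$, with $\|\psi_{xy}(0)\|=1$. Put
\[
\rho_{xy}=\psi_{xy}(0)^A,\quad \sigma_{xy}=\psi_{xy}(0)^B,\quad \rho_x=\E[\rho_{XY}|X=x],\quad \sigma_y=\E[\sigma_{XY}|Y=y].
\]
We require the following.
\begin{enumerate}
\item[(I1)] $\tr(S\sigma_{xy})=\E[(-1)^Z|X=x,Y=y]$, and $S$ commutes with $\sigma_{xy}$.
\item[(I2)] If $\re z=(0,0)$, then $\|\psi_{xy}(z)\|\le1$.
\item[(I3)] If $\re z=(1,0)$, then $\psi_{xy}(z)=T_{xy}\phi$ for a type $(21)$ family $T$ (depending on $z$), and $\psi_{xy}(z)^B\le\sigma_y$.
\item[(I4)] If $\re z=(0,1)$, then $\psi_{xy}(z)=T_{xy}\phi$ for a type $(12)$ family $T$ (depending on $z$), and $\psi_{xy}(z)^A\le\rho_x$.
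\end{enumerate}
The \emph{coordinates} of the interpolant are
\[
r_j=-\frac2{\ln2}\,\re\E\,\ip{\psi_{XY}(0)}{\partial_j\psi_{XY}(0)}\quad(j=1,2),\qquad
r_3=\frac{r_1+r_2-I(X;B|Y)-I(Y;A|X)}2,
\]
where the mutual informations refer to the states $\psi_{xy}(0)$. The \emph{modular tension region} $\Mreg(Z:X;Y)$ is the upward closure of the set of these triples.
\end{definition}

We shall see in Section~\ref{sec:disc} that all three coordinates are non-negative. Classical auxiliary variables give interpolants with $r_3=0$.

\begin{proposition}\label{prop:classical}
Let $Q$ be a finite random variable that determines $Z$. Suppose $\Pr[Q=q|x,y]=a_q(x)b_q(y)$ on the support of $\mu$, with $a_q,b_q\ge0$. Then $(I(X;Q|Y),I(Y;Q|X),0)\in\Mreg(Z:X;Y)$.
\end{proposition}
\begin{proof}
Put $\bar a_q(y)=\E[a_q(X)|Y=y]$ and $\bar b_q(x)=\E[b_q(Y)|X=x]$. Then $\Pr[q|y]=\bar a_q(y)b_q(y)$ and $\Pr[q|x]=a_q(x)\bar b_q(x)$. Take $A_0=B_0=\C$ and $S\ket q=(-1)^{Z(q)}\ket q$, and let
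\[
\psi_{xy}(z)=\sum_q\Big(a_q(x)^{\frac{1-z_1}2}\,\bar b_q(x)^{\frac{z_2}2}\ket q\Big)\otimes\Big(b_q(y)^{\frac{1-z_2}2}\,\bar a_q(y)^{\frac{z_1}2}\ket q\Big).
\]
For $\re z=0$ the coefficient of $\ket q\ket q$ has modulus $\sqrt{\Pr[q|x,y]}$. This gives (I1) and (I2). For $\re z=(1,0)$, Alice's scalar has modulus at most one and Bob's has modulus $\sqrt{\Pr[q|y]}$. This gives (I3), and (I4) is symmetric. Finally, $r_1=\E\log(a_Q(X)/\bar a_Q(Y))=I(X;Q|Y)=I(X;B|Y)$, and similarly for $r_2$. Hence $r_3=0$.
\end{proof}

\section{Modular Tension vs.\ Quantum Information Complexity}

\begin{theorem}\label{thm:protocol}
For every input distribution and every bit $Z$, we have $\Qreg(Z:X;Y)\subseteq\Mreg(Z:X;Y)$.
\end{theorem}
\begin{proof}
Fix a protocol that outputs $Z$. We replace each step by an operator $G_{xy}(z)$. Local isometries are left as they are.

Consider a step in which Alice transfers $C$ and keeps $A$, while Bob holds $B$. Let $\rho_{AC}$ and $\rho_A$ be the states of these registers in the original protocol given $X=x$. Let $\sigma_{CB}$ and $\sigma_B$ be the states given $Y=y$. With $\ket k$ ranging over an orthonormal basis of $C$, and with $\zeta=z_1$, define
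\[
A_k(x)=\rho_A^{-\zeta/2}\,\bra k\,\rho_{AC}^{\zeta/2},\qquad
B_k(y)=\sigma_{CB}^{\zeta/2}\,\ket k\,\sigma_B^{-\zeta/2},
\]
\[
G_{xy}(z)=\sum_kA_k(x)\otimes B_k(y)=\sigma_{CB}^{\zeta/2}\,\sigma_B^{-\zeta/2}\,\rho_A^{-\zeta/2}\,\rho_{AC}^{\zeta/2}.
\]
This maps $(A\otimes C)\otimes B$ to $A\otimes(C\otimes B)$. For Bob's messages use the mirror image, with $\zeta=z_2$. Let $\psi_{xy}(z)$ be the result of applying all these operators, in order, to the initial state $\phi$. It is an exponential sum. Let $S$ act as $(-1)^b$ on the value $b$ of Bob's output qubit.

\emph{The value at zero.} If $\mu(x,y)>0$, each of the four support projections in $G_{xy}(0)$ fixes the current state of the protocol on $(x,y)$. So $\psi_{xy}(0)$ is the final state of the protocol. Alice holds a copy of the output, so $\sigma_{xy}$ commutes with $S$. This proves (I1).

\emph{Types.} Consider Alice's message above. If $\re\zeta=0$, then
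\[
\sum_kA_k^*A_k=\rho_{AC}^{\bar\zeta/2}(\rho_A^0\otimes I)\rho_{AC}^{\zeta/2}\le I,\qquad
\sum_kB_kB_k^*=\sigma_{CB}^{\zeta/2}(I\otimes\sigma_B^0)\sigma_{CB}^{\bar\zeta/2}\le I,
\]
so $G$ has type $(12)$. If $\re\zeta=1$, then
\[
\sum_kA_kA_k^*=\rho_A^{-\zeta/2}(\tr_C\rho_{AC})\rho_A^{-\bar\zeta/2}=\rho_A^0,\qquad
\sum_kB_k^*B_k=\sigma_B^{-\bar\zeta/2}(\tr_C\sigma_{CB})\sigma_B^{-\zeta/2}=\sigma_B^0,
\]
so $G$ has type $(21)$. The mirror statements hold for Bob's messages. Thus every step is a contraction when $\re z=0$, has type $(21)$ when $\re z=(1,0)$, and has type $(12)$ when $\re z=(0,1)$. By Lemma~\ref{lem:type}, this proves (I2) and the first halves of (I3) and (I4).

\emph{Marginals.} Let $\re z=(1,0)$. We show by induction that, after each step, Bob's marginal of the modified vector is at most his state given $Y=y$ in the original protocol. The two are equal at the start, and local isometries preserve the inequality. For a transfer we use Lemma~\ref{lem:type}(b). If Bob receives $C$, then $\re\zeta=1$ and
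\[
\sum_kB_k\sigma_BB_k^*=\sigma_{CB}^{\zeta/2}(I\otimes\sigma_B^0)\sigma_{CB}^{\bar\zeta/2}\le\sigma_{CB}.
\]
If he sends $C$, his operators are $B_k=\sigma_B^{-\zeta/2}\bra k\sigma_{CB}^{\zeta/2}$ with $\re\zeta=0$, and
\[
\sum_kB_k\sigma_{CB}B_k^*=\sigma_B^{-\zeta/2}(\tr_C\sigma_{CB})\sigma_B^{-\bar\zeta/2}=\sigma_B .
\]
This completes (I3), and (I4) is symmetric.

\emph{Coordinates.} By the product rule, $\ip{\psi_{xy}(0)}{\partial_1\psi_{xy}(0)}$ has one term for each of Alice's messages. Fix such a message, and let $\chi$ be the state of the protocol on $(x,y)$ when it is sent. At $z=0$ the later steps form a contraction that maps the unit vector $\chi$ to the unit vector $\psi_{xy}(0)$. Its adjoint therefore maps $\psi_{xy}(0)$ to $\chi$. So the term for this message is
\[
\ip\chi{\partial_1G_{xy}(0)\chi}=\tfrac12\ip\chi{(\ln\sigma_{CB}-\ln\sigma_B-\ln\rho_A+\ln\rho_{AC})\chi}.
\]
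Its average over $\mu$ is $-\frac{\ln2}2\big(H(C|BY)+H(C|AX)\big)$. By \eqref{eq:cost} we get $r_1=\QIC^{(12)}$, and likewise $r_2=\QIC^{(21)}$. Then \eqref{eq:flow} gives $r_3=F$.
\end{proof}

\section{Bounding Modular Tension Using Discrepancy}\label{sec:disc}

Throughout this section $\mu$ is arbitrary, $0<\eps\le\frac12$, and
\begin{equation}\label{eq:hyp}
\mathrm{Disc}_\mu(f)\le\Delta,\qquad \Pr[Z=f(X,Y)]\ge\tfrac12+\eps,\qquad (r_1,r_2,r_3)\in\Mreg(Z:X;Y).
\end{equation}
By Theorem~\ref{thm:protocol}, the results apply to the triple $(\QIC^{(12)},\QIC^{(21)},F)$ of any protocol that outputs $Z$. Our inequalities are monotone in the $r_j$, so we may assume that these are the coordinates of an interpolant. In the following preparation and in the proofs of the two theorems we measure information in nats. The theorems and corollaries are stated in bits.

Define
\[
\Psi(z)=\bigoplus_{x,y}\sqrt{\mu(x,y)}\,\psi_{xy}(z),\qquad \psi=\Psi(0),\qquad O=\bigoplus_{x,y}(-1)^{f(x,y)}\,I\otimes S .
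\]
Then $\psi$ is a unit vector, $O$ is a self-adjoint unitary, and $\beta:=\ip\psi{O\psi}\ge2\eps$ by (I1). Write $e_1=(1,0)$ and $e_2=(0,1)$. By (I2)--(I4) and Fact~\ref{fact:lines}, we have $\|\Psi(z)\|\le1$ whenever $\re z$ lies in the triangle with vertices $0,e_1,e_2$. Put
\[
M(c',c)=\sup\{|\ip{\Psi(z')}{O\Psi(z)}|:\ \re z'=c',\ \re z=c\}.
\]
This function is symmetric. It is log-convex because $\ip{\Psi(\bar z')}{O\Psi(z)}$ is an exponential sum in $(z',z)$.

If $\re z'=e_2$ and $\re z=e_1$, then $\ip{\psi_{xy}(z')}{S\psi_{xy}(z)}=\ip\phi{T'^*_{xy}ST_{xy}\phi}$, where $T'$ has type $(12)$ and $T$ has type $(21)$. So Lemma~\ref{lem:type}(a,c) and Fact~\ref{fact:groth} give
\begin{equation}\label{eq:small}
M(e_2,e_1)=M(e_1,e_2)\le8\Delta .
\end{equation}
This is our only use of discrepancy.

A \emph{path} is an exponential sum $u$ on $\C$, with values in a Hilbert space (possibly $\C$), such that $\|u(0)\|=1$ and $\|u(\zeta)\|\le1$ for $0\le\re\zeta\le1$. Its \emph{slope} is $\slope(u)=-\re\ip{u(0)}{u'(0)}\ge0$. For example, $\Psi(\zeta,0)$ and $\Psi(0,\zeta)$ are paths with slopes $r_1/2$ and $r_2/2$. Let
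\[
k_0(s)=\frac\pi{4\sinh^2(\pi s/2)},\qquad k_1(s)=\frac\pi{4\cosh^2(\pi s/2)} .
\]
Integrals without limits are over $\R$. The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:boundary}
Let $u$ be a path and $d(\zeta)=1-\re\ip{u(0)}{u(\zeta)}$. Then $\|u(0)-u(\zeta)\|^2\le2d(\zeta)$ for $0\le\re\zeta\le1$, and
\[
\int d(is)k_0(s)\,ds+\int d(1+is)k_1(s)\,ds\le\slope(u).
\]
\end{lemma}

\subsection{A Bound Linear in the Advantage}

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:hyp} and $\eps\ge\Delta$. Then
\[
r_1+r_2+6\sqrt{r_3\log\frac\eps\Delta}\ \ge\ 2\eps\log\frac\eps{60\Delta}.
\]
\end{theorem}
\begin{proof}
Let $u(\zeta)=\Psi(\zeta,0)$ and $v(\zeta)=\Psi(0,\zeta)$. We first show that $r_3$ controls the error probability along these paths. Define
\[
\tilde u(\zeta)=\Big(\bigoplus_{x,y}I\otimes\sigma_{xy}^{\zeta/2}\sigma_y^{-\zeta/2}\Big)u(\zeta),\qquad
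\tilde v(\zeta)=\Big(\bigoplus_{x,y}\rho_{xy}^{\zeta/2}\rho_x^{-\zeta/2}\otimes I\Big)v(\zeta).
\]
We have $\tilde u(0)=\psi$, and $\|\tilde u(\zeta)\|\le1$ for $\re\zeta=0$. For $\re\zeta=1$, condition (I3) gives
\[
\|\tilde u(\zeta)\|^2\le\E\tr\big(\sigma_{XY}\,\sigma_Y^{-\zeta/2}\sigma_Y\sigma_Y^{-\bar\zeta/2}\big)\le1 .
\]
So $\tilde u$ is a path. Since $\E\tr\sigma_{XY}(\ln\sigma_{XY}-\ln\sigma_Y)=I(X;B|Y)$, its slope is $\frac12(r_1-I(X;B|Y))$. The same argument applies to $\tilde v$. Hence
\begin{equation}\label{eq:r3}
\slope(\tilde u)+\slope(\tilde v)=r_3 .
\end{equation}
In particular $r_3\ge0$, and we may assume $\eps>60\Delta$.

Let $P_\pm=(I\pm O)/2$. For real $s$, the operator that turns $u(is)$ into $\tilde u(is)$ is a contraction, and it commutes with $O$ by (I1). Therefore
\[
\|P_+u(is)\|^2\ge\|P_+\tilde u(is)\|^2\ge\|P_+\psi\|^2-2\|\psi-\tilde u(is)\| .
\]
It follows that $\|P_-u(is)\|^2\le\frac{1-\beta}2+2\|\psi-\tilde u(is)\|$. The same holds for $v$ and $\tilde v$.

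Put $g(\zeta)=\ip{v(\bar\zeta)}{Ou(\zeta)}$ and $h(\zeta)=\ip{v(\bar\zeta)}{u(\zeta)}$. Then $h$ is a scalar path with $h(0)=1$ and slope $(r_1+r_2)/2$. Moreover,
\[
\re\big(h(is)-g(is)\big)=2\re\ip{P_-v(-is)}{P_-u(is)}\le\|P_-v(-is)\|^2+\|P_-u(is)\|^2 .
\]
Combining the last two estimates, we get
\begin{equation}\label{eq:pointwise}
\beta\le\re g(is)+\big(1-\re h(is)\big)+2\|\psi-\tilde u(is)\|+2\|\psi-\tilde v(-is)\| .
\end{equation}

Let $\kappa=\ln\frac\eps{8\Delta}>2$. We integrate \eqref{eq:pointwise} against the even weight $K(s)=\sin^2(\kappa s/2)\,k_0(s)\le k_0(s)$. By the standard integral $\int_0^\infty\frac{\sin^2\kappa s}{\sinh^2\pi s}\,ds=\frac{\kappa\coth\kappa-1}{2\pi}$, its total mass is
\[
N=\frac{\kappa\coth\kappa-1}2\in\Big[\frac{\kappa-1}2,\frac\kappa2\Big].
\]
The product $K(s)g(is)$ is the value at $\zeta=is$ of
\[
\frac\pi4\cdot\frac{\sinh^2(\kappa\zeta/2)}{\sin^2(\pi\zeta/2)}\,g(\zeta).
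\]
This function is holomorphic on the closed strip $0\le\re\zeta\le1$ and decays exponentially there. So we may move the integral to $\re\zeta=1$. On that line $|g|\le8\Delta$ by \eqref{eq:small}, and $|\sinh(\kappa\zeta/2)|^2\le e^\kappa$. As $\int k_1=1$, we obtain
\[
\Big|\int K(s)g(is)\,ds\Big|\le8\Delta e^\kappa=\eps .
\]
By Lemma~\ref{lem:boundary}, the second term of \eqref{eq:pointwise} contributes at most $(r_1+r_2)/2$. By Cauchy--Schwarz, Lemma~\ref{lem:boundary} and \eqref{eq:r3}, the last two terms contribute at most
\[
2\sqrt{2N}\Big(\sqrt{\slope(\tilde u)}+\sqrt{\slope(\tilde v)}\Big)\le2\sqrt{2\kappa r_3}.
\]
Since $\beta N\ge\eps(\kappa-1)$, we conclude that $2\eps(\kappa-2)\le r_1+r_2+4\sqrt{2\kappa r_3}$. Now use $8e^2<60$, $4\sqrt2<6$ and $\kappa\le\ln(\eps/\Delta)$, and convert to bits.
\end{proof}

\begin{corollary}\label{cor:wyner}
If $X,Y$ are independent, $\mathrm{Disc}_\mu(f)\le\Delta$ and $Z$ is a bit with $\Pr[Z=f(X,Y)]\ge\frac12+\eps$, then
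\[
\Twyn(XZ;YZ)\ge2\eps\log\frac\eps{60\Delta}-2 .
\]
This exceeds the bound \eqref{eq:old} whenever that bound is positive.
\end{corollary}
\begin{proof}
We may assume $\eps\ge\Delta$. Suppose $I(XZ;YZ|Q)=0$. Then $Q$ determines $Z$, and $\Pr[q|x,y]=\Pr[q]\frac{\Pr[x|q]}{\Pr[x]}\frac{\Pr[y|q]}{\Pr[y]}$. Also $I(X;Q|Y)\le I(XZ;Q|YZ)+1$, and symmetrically for $I(Y;Q|X)$. The bound follows from Proposition~\ref{prop:classical} and Theorem~\ref{thm:linear}. If the right side of \eqref{eq:old} is positive, then $\eps\log\frac\eps\Delta>4$, and our bound exceeds it by at least $\eps\log\frac\eps\Delta+2-\log60>0$.
\end{proof}

\subsection{The Trade-off Between the Two Directions}

\begin{theorem}\label{thm:tradeoff}
Assume \eqref{eq:hyp}. Let $0<t<2\eps$, $\gamma=\frac{2\eps-t}{1-t}$ and $0<\eta\le\gamma$. Then
\[
\min\Big\{r_1+\frac{r_2}t,\ r_2+\frac{r_1}t\Big\}\ \ge\ 2(\gamma-\eta)\log\frac{\eta^2}{8\Delta}-4\gamma .
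\]
\end{theorem}
\begin{proof}
We bound $r_1+r_2/t$. The other bound follows by exchanging the two coordinates of $z$. Consider the paths
\[
w(\zeta)=\Psi(\zeta/2,\zeta/2),\qquad v(\zeta)=\Psi(0,\zeta/2),
\]
whose slopes are $(r_1+r_2)/4$ and $r_2/4$. Let $\delta=\sqrt{8\Delta}$ and $m=(e_1+e_2)/2$. The point $(m,m)$ is the midpoint of $(e_2,e_1)$ and $(e_1,e_2)$. The point $(e_2/2,m)$ is the midpoint of $(e_2,e_1)$ and $(0,e_2)$, and $M(0,e_2)\le1$. So \eqref{eq:small} and log-convexity give
\begin{equation}\label{eq:edge}
|\ip{w(\zeta')}{Ow(\zeta)}|\le\delta^2,\qquad|\ip{v(\zeta')}{Ow(\zeta)}|\le\delta\qquad(\re\zeta=\re\zeta'=1).
\end{equation}

For a path $u$ and $\tau\in\R$, define the \emph{truncation}
\[
u_\tau=\cosh\tau\int u(1+is)\,e^{i\tau s}\,\nu(ds),\qquad\nu(ds)=\frac{ds}{2\cosh(\pi s/2)} .
\]
Since $\nu$ is a probability measure, \eqref{eq:edge} implies
\begin{equation}\label{eq:trunc}
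|\ip{w_{\tau'}}{Ow_\tau}|\le\delta^2\cosh\tau'\cosh\tau,\qquad|\ip{v_{\tau'}}{Ow_\tau}|\le\delta\cosh\tau'\cosh\tau .
\end{equation}
The next lemma, proved in Appendix~\ref{app:proofs}, plays the role of the formula $\E L=\int_0^\infty\Pr[L>\tau]\,d\tau$ for a random cost $L\ge0$.

\begin{lemma}\label{lem:trunc}
Let $\ell(\tau)=\frac1{1+e^{-2\tau}}=\frac{e^\tau}{2\cosh\tau}$. Every path $u$ satisfies $\int\|u(0)-u_\tau\|^2\,\ell(\tau)\,d\tau\le\slope(u)$.
\end{lemma}

We compare $\psi$ with three truncations by means of the following inequality.

\begin{claim}\label{clm:three}
For all vectors $a,b,c$,
\begin{align*}
\frac{\beta-t}{1-t}\le{}&\|\psi-a\|^2+\|\psi-b\|^2+\frac{1-t}t\|\psi-c\|^2\\
&+(1-t)|\ip a{Oa}|+2t|\ip b{Oa}|+2(1-t)|\ip c{Oa}| .
\end{align*}
\end{claim}
To prove it, let $\xi=\psi-(1-t)a$ and $\theta=\re\ip\psi{Oa}$. Expanding gives
\[
\ip\xi{O\xi}=\beta-2(1-t)\theta+(1-t)^2\ip a{Oa},\qquad
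\|\xi\|^2=t+(1-t)\|\psi-a\|^2-t(1-t)\|a\|^2 .
\]
As $\ip\xi{O\xi}\le\|\xi\|^2$, we get
\[
\frac{\beta-t}{1-t}\le\|\psi-a\|^2-t\|a\|^2+2\theta+(1-t)|\ip a{Oa}| .
\]
Writing $\psi=(\psi-b)+b$ and then $\psi=(\psi-c)+c$, we also have
\begin{align*}
2t\theta&\le\|\psi-b\|^2+t^2\|a\|^2+2t|\ip b{Oa}|,\\
2(1-t)\theta&\le\tfrac{1-t}t\|\psi-c\|^2+t(1-t)\|a\|^2+2(1-t)|\ip c{Oa}| .
\end{align*}
When the three inequalities are combined, the terms in $\|a\|^2$ cancel. This proves the claim.

Let $\kappa=\ln(\eta/\delta)$. If $\kappa\le0$ the theorem is trivial, so assume $\kappa>0$. For $0\le\tau\le\kappa$, apply the claim to
\[
a=w_\tau,\qquad b=w_{2\kappa-\tau},\qquad c=v_{\kappa-\tau},
\]
and integrate over $[0,\kappa]$ against $\omega(\tau)=\ell(\tau)\ell(\kappa-\tau)$.

We have $1-\omega(\tau)\le(1-\ell(\tau))+(1-\ell(\kappa-\tau))$ and $\int_0^\infty(1-\ell)=\frac12\ln2$. So the left side integrates to at least $\gamma(\kappa-\ln2)$.

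Next, $\omega(\tau)$ is at most each of $\ell(\tau)$, $\ell(2\kappa-\tau)$ and $\ell(\kappa-\tau)$. The indices of $a$ and $b$ run over $[0,\kappa]$ and $[\kappa,2\kappa]$, so one application of Lemma~\ref{lem:trunc} covers both. Hence the three squared distances contribute at most
\[
\slope(w)+\frac{1-t}t\slope(v)=\frac14\Big(r_1+\frac{r_2}t\Big).
\]

Finally, use \eqref{eq:trunc}, the identity $\ell(\tau)\cosh\tau=e^\tau/2$, and $\cosh s\le e^s$ for $s\ge0$. These give
\[
\omega\,|\ip a{Oa}|\le\frac{\eta^2}2,\qquad\omega\,|\ip b{Oa}|\le\frac{\eta^2}2,\qquad\omega\,|\ip c{Oa}|\le\frac\eta4 .
\]
Since $\eta\le1$, the last three terms of the claim contribute at most $\kappa\big((1-t)\frac{\eta^2+\eta}2+t\eta^2\big)\le\kappa\eta$.

Altogether, $r_1+r_2/t\ge4(\gamma-\eta)\kappa-4\gamma\ln2$. Substitute $4\kappa=2\ln\frac{\eta^2}{8\Delta}$ and convert to bits.
\end{proof}

\begin{corollary}\label{cor:region}
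Assume \eqref{eq:hyp} with $\Lambda=\log\frac1\Delta>1$.
\begin{enumerate}
\item[(a)] $r_1+r_2\ge2\big(1-\sqrt{1-4\eps^2}\big)\big(\Lambda-2\log\frac{8\Lambda}\eps\big)$.
\item[(b)] Fix $\eps$. Along any sequence of instances with $\Delta\to0$, every limit point of $(r_1,r_2)/2\Lambda$ lies in the region $\Sreg_\eps$ of \eqref{eq:region}.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By continuity we may assume $\eps<\frac12$. Choose $t\in(0,1)$ with $\eps=t/(1+t^2)$. Then $t<2\eps$, $\gamma=\eps(1+t)$, and $\frac{2t\gamma}{1+t}=1-\sqrt{1-4\eps^2}$. Take $\eta=\eps/\Lambda$ and put $D=\log\frac{\eta^2}{8\Delta}\le\Lambda$. Then $\eta D\le\gamma$, so the bound in Theorem~\ref{thm:tradeoff} is at least $2\gamma(D-3)$. Adding the two inequalities of that theorem gives $(1+\frac1t)(r_1+r_2)\ge4\gamma(D-3)$. It remains to note that $D-3=\Lambda-2\log\frac{8\Lambda}\eps$.

(b) Let $(a,b)$ be a limit point. We may assume $a\ge b$ and $a+b<1$. Letting $\Delta\to0$ and then $\eta\to0$ gives $a+b/t\ge\frac{2\eps-t}{1-t}$ for $0<t<2\eps$. This also holds trivially for $2\eps\le t<1$. Equivalently,
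\[
2\eps\le a-b+t(1-a)+b/t\qquad(0<t<1).
\]
Now let $t$ tend to $\sqrt{b/(1-a)}$, which lies in $[0,1)$.
\end{proof}

\paragraph{Remark:}
The proof of Theorem~\ref{thm:tradeoff} does not use the commutation in (I1). That theorem and Corollary~\ref{cor:region} therefore also hold for protocols in which only Bob produces an output. The results also cover generalized discrepancy. If $f'$ differs from $f$ with probability $\alpha$ under $\mu$, then a protocol for $f'$ with error $\alpha'<\frac12-\alpha$ predicts $f$ with advantage at least $\frac12-\alpha-\alpha'$.

\section{Matching Protocols for Inner Product}

Let $f(x,y)=x\cdot y\bmod2$, with $X,Y$ independent and uniform on $\{0,1\}^n$ and $n\ge3$. By Lindsey's lemma we may take $\Delta=2^{-n/2}$, so that $2\Lambda=n$.

\begin{theorem}\label{thm:ip}
Let $0<\eps\le\frac12$.
\begin{enumerate}
\item[(a)] For every $(a,b)\in\Sreg_\eps$ there is a protocol for inner product with advantage at least $\eps$ on every input, and with $\QIC^{(12)}\le an+3$, $\QIC^{(21)}\le bn+3$ and $F\le\min(a,b)\,n+2$.
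\item[(b)] Let $I_\eps$ be the infimum of $\QIC$ over protocols with advantage at least $\eps$ under the uniform distribution. Then
\[
n-4\log\frac{4n}\eps\ \le\ \frac{I_\eps}{1-\sqrt{1-4\eps^2}}\ \le\ n+5\log\frac2\eps .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $0\le p\le\frac12$, let $\Pi_p$ be the following protocol. Its first message register has basis $\{\bot\}\cup\{0,1\}^n$.
\begin{enumerate}
\item Alice sends $\sqrt{1-p}\,\ket\bot+\sqrt p\,\ket x$.
\item Bob multiplies each $\ket{x'}$ by $(-1)^{x'\cdot y}$, leaves $\ket\bot$ unchanged, and returns the register.
\item Alice applies an isometry that takes $(\ket\bot+(-1)^j\ket x)/\sqrt2$ to $\ket j\ket j$ tensored with a fixed state, for $j=0,1$. She sends one of these two output qubits.
\end{enumerate}
The output is correct with probability $\frac12(\sqrt{1-p}+\sqrt p)^2=\frac12+\sqrt{p(1-p)}$.

Write $h=h_2(p)$. The entropy of a state is at most that of its diagonal. So in the first message Bob learns at most $pn+h$, and Alice forgets nothing. In the second, Alice learns at most $h$ and Bob forgets at most $pn+h$. In the third, Alice forgets at most $h$. Bob learns at most $h$ by Holevo's bound, because he receives the outcome of a fixed measurement on $\sqrt{1-p}\ket0\pm\sqrt p\ket1$. Thus
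\begin{equation}\label{eq:upper}
\QIC^{(12)}\le pn+3h,\qquad\QIC^{(21)}\le pn+2h,\qquad F\le pn+2h .
\end{equation}

For (b), take $p=\frac12(1-\sqrt{1-4\eps^2})$, so that $p(1-p)=\eps^2$. Then $h\le p\log\frac ep\le2p\log\frac2\eps$, and \eqref{eq:upper} gives the upper bound. The lower bound is Theorem~\ref{thm:protocol} together with Corollary~\ref{cor:region}(a).

For (a), by symmetry and by decreasing the coordinates if necessary, we may assume $a\ge b$, $a+b\le1$ and $a-b+2\sqrt{b(1-a)}\ge2\eps$. (The last expression equals $1$ when $a+b=1$.) Let $\Pi'$ be the exact protocol in which Alice sends $\ket x$, and Bob keeps it and returns a copy of the answer. Its triple of costs is at most $(n,1,0)$.

Put $q=a-b$ and $p=b/(1-q)\le\frac12$, with $p=0$ if $q=1$. The parties share $\sqrt q\ket{00}+\sqrt{1-q}\ket{11}$. Controlled on it, they run $\Pi'$ or $\Pi_p$, padded to the same registers. Every reduced state that enters the costs contains exactly one of the two control qubits and is block diagonal in it. So the costs are the corresponding averages, which are at most $(an+3,bn+2,bn+2)$. Twice the advantage is
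\[
q+2(1-q)\sqrt{p(1-p)}=a-b+2\sqrt{b(1-a)}\ge2\eps .\qedhere
\]
\end{proof}

\appendix
\section{Proofs of Lemma~\ref{lem:boundary} and Lemma~\ref{lem:trunc}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
The first assertion follows by expanding the square and using $\|u(\zeta)\|\le1$. The function $d$ is harmonic, bounded and non-negative on the closed strip. It satisfies $d(0)=0$, and its derivative at $0$ along the real axis is $\slope(u)$. For $0<\theta<1$, the Poisson formula for the strip reads
\[
d(\theta)=\int\frac{d(is)\sin\pi\theta}{2(\cosh\pi s-\cos\pi\theta)}\,ds+\int\frac{d(1+is)\sin\pi\theta}{2(\cosh\pi s+\cos\pi\theta)}\,ds .
\]
Divide by $\theta$ and let $\theta\to0$. The left side tends to $\slope(u)$. For $s\ne0$ the two kernels tend to $k_0(s)$ and $k_1(s)$. Fatou's lemma gives the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
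The function
\[
E(\zeta)=\frac{u(0)-u(\zeta)}{\sin(\pi\zeta/2)}
\]
has a removable singularity at $0$. It is holomorphic on the closed strip and decays exponentially there. By Cauchy's theorem,
\[
J(\tau)=\frac14\int E(c+is)\,e^{\tau(c+is)}\,ds
\]
does not depend on $c\in[0,1]$. Take $c=1$. Using $\sin(\pi(1+is)/2)=\cosh(\pi s/2)$ and $\int e^{i\tau s}\nu(ds)=1/\cosh\tau$, we find
\[
J(\tau)=\frac{e^\tau}2\int\big(u(0)-u(1+is)\big)e^{i\tau s}\,\nu(ds)=\ell(\tau)\big(u(0)-u_\tau\big).
\]
For $c\in\{0,1\}$, Plancherel's theorem and the first part of Lemma~\ref{lem:boundary} give
\begin{align*}
\int\|J(\tau)\|^2e^{-2c\tau}\,d\tau&=\frac\pi8\int\|E(c+is)\|^2\,ds\\
&=\frac12\int\|u(0)-u(c+is)\|^2k_c(s)\,ds\le\int d(c+is)\,k_c(s)\,ds .
\end{align*}
Add these two inequalities. Since $1+e^{-2\tau}=1/\ell(\tau)$, the left sides sum to $\int\|u(0)-u_\tau\|^2\ell(\tau)\,d\tau$. By Lemma~\ref{lem:boundary}, the right sides sum to at most $\slope(u)$.
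\end{proof}

\end{document}
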